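\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Fluctuating resource availability can cause the oscillatory tragedy of the commons on networks under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-mean fluctuations in the availability of a shared resource can damp strategy-resource oscillations in well-mixed populations. We prove that local interaction and dispersal can reverse this effect. We study the same birth-death process on a class of large vertex-transitive networks of fixed degree, including lattices of dimension at least two and expanders. We derive its deterministic weak-selection limit, from independent initial strategies and on bounded intervals of rescaled time. On the square lattice, for two-strategy games with restoring feedback and a small noise correction, one payoff comparison decides the fate of the limit system. If abundance lowers the gain from mutual cooperation over mutual defection, fluctuations make coexistence globally stable. If abundance raises this gain, fluctuations turn closed orbits into oscillations that grow to the boundary. The well-mixed equation cannot distinguish the two cases. The reversal occurs on every network in the class: in donation games it takes place whenever the benefit responds to the resource $z$ times as strongly as the cost, where $z$ is the degree. If that ratio lies in $[0,1)$, noise remains stabilizing on all of these networks.
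\end{abstract}

\maketitle

\section{Introduction}

When the users of a common resource change the incentives that govern its use, the tragedy of the commons \cite{hardin} can become cyclic. Cooperators restore the resource, abundance rewards defection, and the resulting oscillations may grow until cooperation and the resource repeatedly approach zero. This is the oscillatory tragedy of the commons (o-TOC) \cite{weitz}. Chen, Guan, and Wu \cite{cgw} recently found that zero-mean fluctuations in resource availability can suppress it. The birth rule converts unbiased payoff noise into a deterministic force \cite{wang}, which favors the rarer strategy and can damp the oscillations. The mechanism is closely related to the storage effect of lottery competition \cite{chesson}.

That conclusion concerns well-mixed populations, whereas resource users often interact and reproduce locally. Spatial versions of the o-TOC have been studied by simulation and by approximate closures \cite{lin,betz}, as have spatial games with noisy death rates \cite{kim}. Limited dispersal can weaken the storage effect \cite{usinowicz}, and payoff variance changes the conditions under which selection favors altruism \cite{kennedy,island}. To our knowledge, it has not been determined whether fluctuations still stabilize a commons in a structured population. There is reason to expect that they do, because under birth-death updating the benefits given to neighbors cancel at first order in selection \cite{taylor,on,durrett}.

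Here we show that this cancellation fails for the force generated by noise, and that the force can change sign. For a class of homogeneous networks we prove that the individual-based model has a deterministic weak-selection limit (Theorem~\ref{th:limit}). On the square lattice we compute the limit for all two-strategy games, and classify its global dynamics when the feedback is restoring and the noise correction is small (Theorem~\ref{th:square}). We then show that every network in the class has donation games for which noise stabilizes the well-mixed commons but causes the o-TOC on the network (Theorem~\ref{th:donation}).

The proof of the limit follows the voter-model perturbation approach of Cox, Durrett, and Perkins \cite{cdp}. Noiseless replicator limits were obtained for tori of dimension at least three in Ref.~\cite{cd}, and for more general structures in Ref.~\cite{ytchen}. The additional features here are the resource, a population-wide term in the birth rates, and a single argument that also covers two dimensions. The reversal on general networks rests on an inequality for three ancestral lineages (Lemma~\ref{lem:families}).

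\section{Methods}

\subsection{Replicator dynamics}

We follow the notation of Ref.~\cite{cgw}. The cooperator fraction is $x$ and the resource level is $n$. The available resource is $\tilde n=n+k\xi$, with $\xi$ a standard Gaussian variable, and the payoff matrix is
\begin{equation}
\Pi(\tilde n)=(1-\tilde n)\Pi_0+\tilde n\Pi_1=\Pi(n)+k\xi\,\Delta\Pi,\qquad
\Pi_a=\begin{bmatrix}R_a&S_a\\T_a&P_a\end{bmatrix},
\end{equation}
where $\Delta\Pi=\Pi_1-\Pi_0$. Put $\alpha_a=R_a-T_a$ and $\beta_a=S_a-P_a$. A subscript $\Delta$ denotes the value for $a=1$ minus the value for $a=0$. Define
\begin{equation}
D(x)=\alpha_\Delta x+\beta_\Delta(1-x),\qquad
\Phi(x,n)=\alpha_0x+\beta_0(1-x)+nD(x).
\end{equation}
Let $s$ be the selection intensity and $\kappa=sk^2$. After rescaling time, all deterministic systems in this paper have the form
\begin{equation}\label{eq:ode}
\dot x=x(1-x)F(x,n),\qquad \dot n=\varepsilon n(1-n)[(1+\theta)x-1],
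\end{equation}
with $\varepsilon,\theta>0$. The well-mixed equation of Refs.~\cite{cgw,wang} has
\begin{equation}\label{eq:wm}
F_{\rm mix}(x,n)=\Phi(x,n)+\kappa D(x)^2\left(\tfrac12-x\right).
\end{equation}
We take $s\to0$ with $\kappa\ge0$ fixed. This is the scaling in which the two terms of Eq.~\eqref{eq:wm} are comparable.

\subsection{Networks and families}\label{sec:networks}

For each $s$ in a sequence tending to zero, let $G_s$ be a finite, connected, simple, vertex-transitive graph with $N$ vertices and fixed degree $z\ge3$. Fix a vertex $o$. Let $(Af)_i=z^{-1}\sum_{j\sim i}f_j$, and let $Q_t=e^{t(A-1)}$ be the transition matrix of the rate-one random walk. Set
\begin{equation}
g(t)=\int_0^tQ_{2u}(o,o)\,du,\qquad \ell=\ln(1/s),\qquad
\tau_0=\frac1{s\ell^{5}},\quad \tau=\frac1{s\ell^{3}},\quad \tau_1=\frac{\ell^2}{s}.
\end{equation}
We call the networks \emph{admissible} if
\begin{equation}\label{eq:adm}
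g(\tau_1)/g(\tau_0)\to1\qquad\text{and}\qquad g(\tau_1)=O(\ell).
\end{equation}
Provided that $sN/\ell^2\to\infty$, this holds for the nearest-neighbor tori $(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$ and for vertex-transitive expanders (Appendix~\ref{app:meet}). By the \emph{square lattice} we mean the case $d=2$ under this size condition.

Start a rate-one random walk, or lineage, from every vertex, and let lineages coalesce when they meet. Vertices whose lineages have coalesced by time $\tau$ form a \emph{family}. Choose an oriented edge $(i,j)$ uniformly. Let $p$ be the probability that its ends belong to different families, and let $\E^*$ denote expectation conditional on this event. Let $\mu_1$ and $\mu_2$ be the fractions of the neighbors of $i$ that belong to the families of $i$ and of $j$, respectively.

\subsection{Individual-based model}

Each vertex holds a cooperator ($\eta_i=1$) or a defector ($\eta_i=0$), and $x=N^{-1}\sum_i\eta_i$. Let $\pi_i$ and $\sigma_i$ be the average payoffs of $i$ against its neighbors under $\Pi(n)$ and $\Delta\Pi$, respectively.

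Birth events occur at total rate $N$. At each event a fresh $\xi$, common to all individuals, is drawn. A parent $j$ is chosen from the whole population with probability proportional to $\exp[s(\pi_j+k\xi\sigma_j)]$, and its offspring replaces a uniformly chosen neighbor. On the complete graph this is the update rule of Ref.~\cite{cgw}. The resource is shared by the whole population and obeys
\begin{equation}
\frac{dn}{dt}=\varepsilon sp\,n(1-n)[(1+\theta)x-1].
\end{equation}
The factor $sp$ puts the resource and selection on the same time scale.

\section{Results and discussion}

The proofs are given in the Appendices.

\subsection{Limit equation}

Color each family independently, as cooperators with probability $x$ and as defectors otherwise, and call the resulting law $\nu_x$. Under $\nu_x$, a uniformly chosen oriented edge leads from a cooperator to a defector with probability $px(1-x)$. The mean of $\sigma_i$ is therefore
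\begin{equation}
m(x)=xR_\Delta+(1-x)P_\Delta-px(1-x)(\alpha_\Delta-\beta_\Delta).
\end{equation}
Let $\E_x$ denote expectation conditional on the edge being of this kind, with its ends labeled $C$ and $D$. Define
\begin{equation}\label{eq:F}
F_s(x,n)=\E_x[\pi_C-\pi_D]+\frac\kappa2\,\E_x\!\left[(\sigma_C-m(x))^2-(\sigma_D-m(x))^2\right].
\end{equation}
This is a polynomial of degree at most three with bounded coefficients. We pass to a subsequence along which $F_s$ converges to a polynomial $F$ and the law of $(\mu_1,\mu_2)$ under $\E^*$ converges. All results hold for every such subsequence. We write
\begin{equation}
r=\lim\E^*[\mu_1+\mu_2],\qquad w=\lim\E^*[\mu_1^2-\mu_2^2].
\end{equation}
Thus $r$ is the probability that a neighbor is related to one of two unrelated competitors.

\begin{theorem}\label{th:limit}
Consider admissible networks, any fixed $\Pi_0,\Pi_1$, and any $\kappa\ge0$. Start with resource level $n_0\in(0,1)$ and with independent strategies, each cooperative with probability $x_0\in(0,1)$. Let $(\hat x,\hat n)$ solve Eq.~\eqref{eq:ode} from $(x_0,n_0)$, with $F=\lim F_s$. Then, for every $t_0<\infty$,
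\begin{equation}
\sup_{0\le t\le t_0}\E\Big[\,|x_{t/(sp)}-\hat x(t)|+|n_{t/(sp)}-\hat n(t)|\,\Big]\longrightarrow0\qquad(s\to0).
\end{equation}
\end{theorem}

\subsection{Fixed point and global dynamics}

In the cases studied below, the limit has the form
\begin{equation}\label{eq:affine}
F(x,n)=F_0-Bn+\Lambda\left(\tfrac12-x\right),\qquad B>0.
\end{equation}
Let $x^*=1/(1+\theta)$, and let $n^*$ solve $F(x^*,n^*)=0$. The usual setting of the o-TOC is
\begin{equation}\label{eq:restore}
F(x,0)>0>F(x,1)\qquad\text{for all }x\in[0,1].
\end{equation}
This condition implies $n^*\in(0,1)$ and makes the boundary of the unit square a heteroclinic cycle.

\begin{proposition}\label{prop:ode}
Suppose that $F$ has the form \eqref{eq:affine} and $n^*\in(0,1)$. Every nonconstant interior solution of Eq.~\eqref{eq:ode} converges to $(x^*,n^*)$ if $\Lambda>0$, is periodic if $\Lambda=0$, and tends to the boundary if $\Lambda<0$. If $\Lambda<0$ and Eq.~\eqref{eq:restore} holds, its $\omega$-limit set is the entire boundary.
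\end{proposition}

We call the first outcome \emph{globally stable coexistence} and the last one the \emph{o-TOC}. Theorem~\ref{th:limit} transfers both to the individual-based model. In particular, under the o-TOC, for every $(x_0,n_0)\ne(x^*,n^*)$ and every $\delta>0$ there is a $t$ such that
\begin{equation}
\Prob\big(x_{t/(sp)}<\delta\ \text{and}\ n_{t/(sp)}<\delta\big)\to1 .
\end{equation}

\subsection{Square lattice}

\begin{theorem}\label{th:square}
On the square lattice, for all $\Pi_0,\Pi_1$ and all $\kappa\ge0$,
\begin{equation}\label{eq:square}
F(x,n)=\Phi\left(\tfrac12,n\right)+\kappa\lambda+\kappa\,D\left(\tfrac12\right)(R_\Delta-P_\Delta)\left(\tfrac12-x\right).
\end{equation}
Here
\begin{equation}
\lambda=(\alpha_\Delta-\beta_\Delta)\left[\tfrac v2(R_\Delta-S_\Delta+T_\Delta-P_\Delta)-\tfrac14D\left(\tfrac12\right)\right],
\end{equation}
and $v\in[0,\tfrac14]$ is the limiting variance of $\mu_1$.

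Suppose that the feedback is restoring, in the sense that $\alpha_0+\beta_0>0>\alpha_1+\beta_1$. Then there is a $\kappa_0>0$, depending only on $\Pi_0$ and $\Pi_1$, such that for $0<\kappa<\kappa_0$ and all $\varepsilon,\theta>0$ the limit system has
\begin{itemize}
\item[(a)] globally stable coexistence if $R_1-P_1<R_0-P_0$;
\item[(b)] the o-TOC if $R_1-P_1>R_0-P_0$.
\end{itemize}
In the case of equality, and also for $\kappa=0$, all nonconstant interior solutions are periodic.
\end{theorem}

On the lattice, noise is thus the only source of frequency dependence in the limit. Its sign is set by how the resource changes the gain $R-P$ from mutual cooperation.

Equation~\eqref{eq:wm} contains no information about this sign. Adding a constant to the first column of $\Pi_1$ leaves $F_{\rm mix}$ unchanged and shifts $R_1-P_1$ by that constant. Hence every well-mixed model with restoring feedback arises both from games of type (a) and from games of type (b). No criterion expressed through $\alpha_a$, $\beta_a$, and $\theta$, including that of Ref.~\cite{cgw}, can predict the outcome on the lattice.

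For example, take
\begin{equation}
\Pi_0=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
\Pi_1=\begin{bmatrix}4&-1\\5&0\end{bmatrix}.
\end{equation}
The abundant game is a donation game with benefit $5$ and cost $1$, and the benefit vanishes in the barren state. Then
\begin{equation}
F_{\rm mix}=1-2n+4\kappa\left(\tfrac12-x\right),\qquad
F=1-2n-6\kappa\left(\tfrac12-x\right).
\end{equation}
Without noise the two systems have the same closed orbits. For every $0<\kappa<1/3$, the first has globally stable coexistence and the second has the o-TOC.

Structure can also help. The heteroclinic example of Ref.~\cite{cgw} has $R_0-P_0=5$ and $R_1-P_1=1$. Its well-mixed fixed point is unstable until the noise exceeds a positive threshold. On the square lattice, every sufficiently small $\kappa>0$ gives globally stable coexistence.

\subsection{Donation game on general networks}

Let a cooperator pay the net cost $c(\tilde n-\bar n)$ and provide the benefit $b_0+b\tilde n$, where $c>0$ and $0<\bar n<1$. Thus
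\begin{equation}\label{eq:donation}
\pi_i=-c(n-\bar n)\eta_i+(b_0+bn)(A\eta)_i,\qquad \sigma_i=-c\eta_i+b(A\eta)_i .
\end{equation}
Up to a payoff common to all individuals, the donation game of Ref.~\cite{cgw} is of this form with $b=0$. For every $b$, the well-mixed equation has the form \eqref{eq:affine} with $\Lambda=\kappa c^2$, so noise always acts as damping there.

\begin{theorem}\label{th:donation}
On admissible networks of degree $z$, the game \eqref{eq:donation} has
\begin{equation}\label{eq:chi}
F(x,n)=-c(n-\bar n)+\kappa\chi\left(\tfrac12-x\right),\qquad \chi=c^2-rbc+wb^2,
\end{equation}
and $2/z<r\le1$. Moreover:
\begin{itemize}
\item[(a)] If $0\le b/c<1$, then $\chi\ge(c-b)^2>0$.
\item[(b)] If $b/c$ lies in the nondegenerate interval $\big[\,z/(rz-1),\,z\,\big]$, then $\chi<0$.
\item[(c)] On the square lattice $\chi=c(c-b)$, so the bound $1$ in (a) is sharp.
\end{itemize}
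Whenever $0<\kappa|\chi|<2c\min(\bar n,1-\bar n)$, the limit system has globally stable coexistence if $\chi>0$ and the o-TOC if $\chi<0$.
\end{theorem}

At $\kappa=0$, Eq.~\eqref{eq:chi} is the same on all admissible networks and does not involve the benefit. Noise makes both the benefit and the network matter, and at $b/c=z$ it is destabilizing on all of these networks. This value is familiar from the rule of Ohtsuki \emph{et al.}~\cite{ohtsuki}. That rule concerns the direction of selection under death-birth updating, whereas here the ratio governs the sign of the damping under birth-death updating.

\subsection{Mechanism and discussion}

Strategies replace one another only along edges that join a cooperator to a defector. Parents, however, compete with the whole population. The two scales meet in the term $-\kappa\,m(x)\,\E_x[\sigma_C-\sigma_D]$ of Eq.~\eqref{eq:F}. On the square lattice almost every individual is surrounded by its own type, so the slope of $m$ is $R_\Delta-P_\Delta$. At a boundary between the types, half of the neighbors cooperate on average, so $\E_x[\sigma_C-\sigma_D]$ tends to $D(1/2)$.

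In case (b) of Theorem~\ref{th:square}, high availability favors a defector over its cooperating neighbor, but it also favors cooperator domains over defector domains. When cooperators are common, the best moments for a defector therefore coincide with the strongest competition. Rare cooperators face the same obstacle at low availability. Fluctuations then favor the majority and amplify each cycle of the resource.

The population-wide choice of the parent is essential on the square lattice. Under death-birth updating only the neighbors of a vacancy compete, and Appendix~\ref{app:limit} applies with a purely local drift. By the estimate in Appendix~\ref{app:square}, only neighborhoods containing exactly two families contribute. The drift is then proportional to $x(1-x)$, so $F$ does not depend on $x$ and there is no damping term of either sign.

Our results take $s\to0$ before the long-time limit. They do not give fixation times or describe a fixed $s$, and the error bounds decay slowly in two dimensions. Rings, networks with unequal degrees, and temporally correlated noise are not covered.

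\section{Conclusion}

We have derived the weak-selection limit of a birth-death game with a fluctuating common resource on admissible networks. In donation games, the damping found in well-mixed populations survives on all such networks when $0\le b<c$, but on each of them it is reversed for a range of larger benefits. On the square lattice, with restoring feedback and a small noise correction, fluctuations cause the o-TOC precisely when a richer environment increases the gain from mutual cooperation. Whether environmental variability protects a commons therefore depends on payoffs that the well-mixed equation does not record.

\appendix

\section{Meeting times}\label{app:meet}

In the Appendices, $K$ denotes a constant independent of $s$ and of the configuration. By symmetry of $A$ and transitivity, $Q_t(o,o)=N^{-1}\operatorname{tr}Q_t$ is nonincreasing and at least $1/N$. In particular,
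\begin{equation}\label{eq:return}
1/N\le Q_{2t}(o,o)\le g(t)/t .
\end{equation}

\subsection{Examples of admissible networks}

Suppose that $\tau_1/N\to0$. On the $d$-dimensional torus, $Q_t(o,o)\le K(t^{-d/2}+1/N)$. On expanders, $Q_t(o,o)\le e^{-t/K}+1/N$. For $d\ge3$ and for expanders, it follows that $g(\tau_1)$ is bounded and $g(\tau_1)-g(\tau_0)\to0$, while $g(\tau_0)$ stays away from zero.

For $d=2$, the return probability is at least its value on $\mathbb Z^2$, which is of order $1/t$. Hence $g(\tau_0)$ and $g(\tau_1)$ are of order $\ell$, and their difference is $O(\ln\ell)$. This proves Eq.~\eqref{eq:adm} in each case.

\subsection{Estimates for two lineages}

Let $\zeta_{ij}$ be the coalescence time of the lineages from $i$ and $j$. Put $q(t)=z^{-1}\sum_{j\sim o}\Prob(\zeta_{oj}>t)$, so that $p=q(\tau)$.

\begin{lemma}\label{lem:meet}
On admissible networks:
\begin{itemize}
\item[(i)] $2g(\tau_1)q(t)\to1$ uniformly for $\tau_0\le t\le3\tau$. In particular, $p\ge1/(K\ell)$.
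\item[(ii)] $\Prob(\tau<\zeta_{ij}\le2\tau)=o(p)$, uniformly over vertices at distance at most four.
\item[(iii)] $s\tau=o(p)$ and $\tau/N=o(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Two independent walks from $o$ are together at time $u$ with probability $Q_{2u}(o,o)$. When together, they separate at rate $2$ along a uniformly chosen incident edge. Decomposing at the last separation gives
\begin{equation}
1=Q_{2t}(o,o)+2\int_0^tQ_{2u}(o,o)\,q(t-u)\,du .
\end{equation}
Since $q$ is nonincreasing, $2g(t)q(t)\le1$.

Now take $t=\tau_1$ and split the integral at $\tau_1-3\tau$. By Eq.~\eqref{eq:return}, the first term and the last part of the integral are $O(\tau g(\tau_1)/\tau_1)=O(\ell^{-4})$. Therefore
\[
1-o(1)\le2g(\tau_1)q(3\tau)\le2g(\tau_1)q(\tau_0)\le g(\tau_1)/g(\tau_0),
\]
which proves (i).

For (ii), let $i'$ be the neighbor of $i$ on a shortest path to $j\neq i$. With probability at least $1/K$, walks from $i$ and $i'$ occupy $i$ and $j$ at time $1$ without having met. Thus
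\[
\Prob(\tau<\zeta_{ij}\le2\tau)\le K\,\Prob(\tau+1<\zeta_{ii'}\le2\tau+1)\le Kz\,[q(\tau)-q(3\tau)]=o(p).
\]
Finally, $s\tau=\ell^{-3}$, and Eq.~\eqref{eq:return} gives $\tau/N\le\tau g(\tau_1)/\tau_1=O(\ell^{-4})$. This proves (iii).
\end{proof}

\section{Proof of the limit theorem}\label{app:limit}

We use the norm $\|f\|^2=N^{-1}\sum_if_i^2$, for which $Q_t$ is a contraction. A bar denotes a population average.

\subsection{Expansion of the rates}

After averaging over $\xi$, vertex $i$ copies its neighbor $j$ at rate $W_j/z$, where
\[
W_j=\E_\xi\big[e^{y_j}/\,\overline{e^{y}}\,\big],\qquad y_j=s\pi_j+\sqrt{\kappa s}\,\xi\sigma_j .
\]
Let $\delta=\max_j|y_j|\le K\sqrt s\,(1+|\xi|)$. Taylor's formula gives
\[
e^{y_j}/\,\overline{e^{y}}=1+(y_j-\bar y)+\tfrac12\Big[(y_j-\bar y)^2-\overline{(y-\bar y)^2}\Big]+O(\delta^3e^{2\delta}).
\]
Taking the Gaussian expectation, we obtain, uniformly in $(\eta,n)$,
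\begin{equation}\label{eq:rates}
W_j=1+s(h_j+H)+O(s^{3/2}),\qquad h_j=\pi_j+\tfrac\kappa2\sigma_j^2-\kappa\bar\sigma\sigma_j .
\end{equation}
Here $H=H(\eta,n)$ is bounded and does not depend on $j$. Consequently,
\begin{equation}\label{eq:semi}
d\eta=(A-1)\eta\,dt+s\big[\varphi+H(A-1)\eta+O(\sqrt s)\big]dt+dM,
\end{equation}
where $M$ is a vector of martingales with no simultaneous jumps. The selection term is $\varphi=\psi-\kappa\bar\sigma\psi'$, with
\[
\psi_i=\frac1z\sum_{j\sim i}(\eta_j-\eta_i)\left(\pi_j+\tfrac\kappa2\sigma_j^2\right),\qquad
\psi_i'=\frac1z\sum_{j\sim i}(\eta_j-\eta_i)\sigma_j .
\]
Both $\psi_i$ and $\psi'_i$ depend on $\eta$ only within distance two of $i$.

\subsection{Comparison with the voter model}

The voter model is the process with $W_j\equiv1$. Its state at time $t$ is obtained by tracing coalescing lineages back to time zero \cite{liggett}.

We couple it to our process as follows. On each oriented edge, place copying arrows at rate $(1-Ks)/z$, used by both processes. Place additional arrows at rate $2Ks/z$, which each process accepts with the probability needed to obtain its own rate. The two processes agree at a vertex unless its lineage through the common arrows is hit by an additional arrow. Thus, from the same initial state, they disagree at time $t$ on any given set of boundedly many vertices with probability $O(st)$.

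Let $\rho_t$ be the fraction of edges that join different strategies. Applying the coupling on $[t-\tau_0,t]$ and using Lemma~\ref{lem:meet} gives
\begin{equation}\label{eq:rho}
\E\rho_t\le q(\tau_0)+Ks\tau_0\le Kp\qquad(t\ge\tau_0).
\end{equation}

\subsection{Local equilibrium}

Write $f(x,n)=x(1-x)F(x,n)$.

\begin{lemma}\label{lem:local}
Uniformly over initial states $(\eta,n)$ and numbers $y\in[0,1]$,
\begin{equation}
\big\|\E\varphi(\eta_{2\tau},n_{2\tau})-pf(y,n)\big\|\le Kp\,\|Q_\tau\eta-y\|+o(p).
\end{equation}
\end{lemma}

\begin{proof}
The resource changes by $O(s\tau)=o(p)$ during this time, so we may hold it fixed. We have $\varphi_i=N^{-1}\sum_l(\psi_i-\kappa\sigma_l\psi_i')$, and each summand depends on boundedly many vertices. At a further cost $O(s\tau)$, we may therefore replace the process by the voter model. Write $\E^{\rm v}$ for its expectation at time $2\tau$.

We first separate $\bar\sigma$ from $\psi'_i$. A walk from a uniformly chosen vertex meets an independent walk by time $2\tau$ with probability at most $(1+4\tau)/N$. Indeed, they coincide with probability $1/N$ initially and after each jump. The lineages that determine $\sigma_l$ can be coupled to a system independent of those that determine $\psi_i'$, until the two groups meet. Averaging over $l$ gives
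\begin{equation}\label{eq:factor}
\E^{\rm v}[\bar\sigma\psi_i']=\E^{\rm v}\bar\sigma\;\E^{\rm v}\psi_i'+o(p).
\end{equation}

Now let $\phi$ be one of $\psi$, $\psi'$, and $\sigma$. Let $Y^a$ be the position at time $\tau$ of the lineage from $a$, where $a$ ranges over the ball of radius two around $i$. By Lemma~\ref{lem:meet}(ii), letting distinct lineages move independently during $(\tau,2\tau]$ changes $\E^{\rm v}\phi_i$ by $o(p)$. After this change, and conditionally on the $Y^a$, the families are colored independently. The family of $a$ is cooperative with probability $U(Y^a)$, where $U=Q_\tau\eta$.

Replacing these probabilities by $y$ produces $\nu_y$. The cost of the replacement is at most
\[
K\sum_l\Gamma(i,l)\,|U(l)-y|,\qquad \Gamma(i,l)=\sum_a\Prob(\Omega_i,\ Y^a=l).
\]
For $\phi=\sigma$, we take $\Omega_i$ to be the sure event. For $\phi=\psi$ or $\psi'$, we take it to be the event that some neighbor of $i$ belongs to another family. Outside this event $\phi_i$ vanishes under every coloring, and $\Prob(\Omega_i)\le zp$.

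The kernel $\Gamma$ is invariant under automorphisms of the graph. By transitivity and finiteness, all its row and column sums have the same value, which is at most $K\Prob(\Omega_i)$. This value bounds its operator norm. Hence
\[
\|\E^{\rm v}\phi-\nu_y(\phi)\|\le Kp\|U-y\|+o(p)\quad(\phi=\psi,\psi'),
\qquad
|\E^{\rm v}\bar\sigma-m(y)|\le K\|U-y\|+o(p).
\]
Also $|\E^{\rm v}\psi_i'|\le Kp$. With Eq.~\eqref{eq:factor}, these bounds show that $\E\varphi$ equals $\nu_y(\psi)-\kappa m(y)\nu_y(\psi')$ up to the stated error.

In this last expression, an oriented edge contributes only if its ends have different strategies. Each of the two orders has probability $py(1-y)$, and they enter with opposite signs. By Eq.~\eqref{eq:F}, the expression therefore equals $py(1-y)F_s(y,n)=pf(y,n)+o(p)$.
\end{proof}

\subsection{Convergence}

We now use the original time variable, with $t\le t_*=t_0/(sp)\le K\ell/s$. Write $\hat x_t=\hat x(spt)$ and $\hat n_t=\hat n(spt)$, and define
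\[
e(t)=\E\|Q_\tau\eta_t-\hat x_t\|+\E|n_t-\hat n_t| .
\]
Variation of constants in Eq.~\eqref{eq:semi} gives
\begin{equation}
Q_\tau\eta_t=Q_{\tau+t}\eta_0+\int_0^tQ_{\tau+t-u}\,dM_u
+s\int_0^tQ_{\tau+t-u}\big[\varphi+H(A-1)\eta_u+O(\sqrt s)\big]du .
\end{equation}
We estimate the terms uniformly for $t\le t_*$.

\emph{Initial condition.} Independence gives $\E\|Q_{\tau+t}\eta_0-x_0\|^2\le Q_{2\tau}(o,o)\to0$.

\emph{Martingale.} The coordinates of $M$ are orthogonal, and the mean flip rate is at most $K\rho_u$. For small $s$ we have $\tau+t_*\le\tau_1$. Splitting the time integral at $\tau_0$ and using Eqs.~\eqref{eq:return} and \eqref{eq:rho}, we get
\[
\E\Big\|\int_0^tQ_{\tau+t-u}\,dM_u\Big\|^2
\le K\int_0^tQ_{2(\tau+t-u)}(o,o)\,\E\rho_u\,du
\le K\frac{\tau_0\,g(\tau)}{\tau}+Kp\,[g(\tau_1)-g(\tau)] .
\]
Both terms tend to zero by Eq.~\eqref{eq:adm} and Lemma~\ref{lem:meet}(i).

\emph{Remainders.} The operator $Q_\tau(A-1)$ has norm at most $1/\tau$. The last two terms in the square brackets therefore contribute at most $Kst_*(1/\tau+\sqrt s)\to0$.

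\emph{Selection.} Times $u<2\tau$ contribute $O(s\tau)$. For $u\ge2\tau$, let
\[
Z_u=\varphi(\eta_u,n_u)-\E[\varphi(\eta_u,n_u)\mid\mathcal F_{u-2\tau}],
\]
where $\mathcal F$ is the filtration of the process. The vectors $Z_u$ have bounded coordinates, and the coordinates of $Z_u$ and $Z_{u'}$ are uncorrelated when $|u-u'|\ge2\tau$. Hence
\[
\E\Big\|s\int_{2\tau}^tQ_{\tau+t-u}Z_u\,du\Big\|^2\le Ks^2\tau t_*=O(\ell^{-2}).
\]
To the conditional expectation we apply the Markov property and Lemma~\ref{lem:local}, with $y=\hat x_{u-2\tau}$. Since $f$ is Lipschitz, its expected distance from the constant $pf(\hat x_{u-2\tau},\hat n_{u-2\tau})$ is at most $Kp\,e(u-2\tau)+o(p)$.

The operators $Q_t$ preserve constants, and $\hat x_t=x_0+sp\int_0^tf(\hat x_u,\hat n_u)\,du$. Shifting the time in this integral by $2\tau$ costs $O(s\tau)$. Collecting the estimates,
\[
\E\|Q_\tau\eta_t-\hat x_t\|\le o(1)+Ksp\int_0^te(u)\,du .
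\]
The average of $Q_\tau\eta_t$ is $x_t$, so $|x_t-\hat x_t|\le\|Q_\tau\eta_t-\hat x_t\|$. The resource equation then gives $\E|n_t-\hat n_t|\le Ksp\int_0^te(u)\,du$. Since $spt_*=t_0$, Gronwall's inequality yields $\sup_{t\le t_*}e(t)\to0$. This proves Theorem~\ref{th:limit}. \qed

\section{Coefficients of the limit equation}

\subsection{Families at a competing pair}

The first assertion below is the identity behind the known cancellation of benefits \cite{taylor,durrett}. The other two force the reversal.

\begin{lemma}\label{lem:families}
On admissible networks,
\begin{equation}
\lim\E^*\mu_1=\lim\E^*\mu_2=\frac r2,\qquad w\le\frac r{2z},\qquad r>\frac2z .
\end{equation}
\end{lemma}

\begin{proof}
Start the voter model with a different label at every vertex. At time $\tau$ its label classes have the law of the families. For one label, let $J$ be its indicator and $\mu=AJ$. Then $J$ is a two-type voter model. Its coordinate $J_i$ has drift $\mu_i-J_i$ and flip rate
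\[
\gamma_i=J_i(1-\mu_i)+(1-J_i)\mu_i .
\]
Let $\langle\cdot\rangle$ denote expectation, summed over labels and averaged over vertices.

At time $\tau$, for any function $\phi$,
\[
p\,\E^*\phi(\mu_1)=\langle J(1-\mu)\phi(\mu)\rangle,\qquad
p\,\E^*\phi(\mu_2)=\langle(1-J)\mu\,\phi(\mu)\rangle .
\]
It follows that
\begin{equation}\label{eq:moments}
p\,\E^*[\mu_1-\mu_2]=\langle J\mu\rangle-\langle\mu^2\rangle,\qquad
p\,\E^*[\mu_1+\mu_2]=\langle\mu\gamma\rangle,\qquad
p\,\E^*[\mu_1^2-\mu_2^2]=\langle J\mu^2\rangle-\langle\mu^3\rangle .
\end{equation}

The variable $\mu_i$ does not involve $J_i$, and a flip at a neighbor of $i$ changes it by $\pm1/z$. Applying the voter generator and using the symmetry of $A$, we find
\begin{align}
\frac d{dt}\langle J\mu\rangle&=2\langle\mu^2\rangle-2\langle J\mu\rangle,\label{eq:gen2}\\
\frac d{dt}\langle J\mu^2\rangle&=\langle\mu^3\rangle-3\langle J\mu^2\rangle+2\langle J\mu\,A\mu\rangle+\frac1z\langle\mu\gamma\rangle .\label{eq:gen3}
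\end{align}
Every bracket here is a bounded linear combination of probabilities that two or three vertices, at mutual distance at most three, share a label. By Lemma~\ref{lem:meet}(ii), each bracket varies by $o(p)$ on $[\tau,\tau+1]$. Integrating over this interval shows that both right-hand sides are $o(p)$ at time $\tau$. Equations~\eqref{eq:moments} and \eqref{eq:gen2} now give the first assertion.

Since $2\mu_i\mu_l\le\mu_i^2+\mu_l^2$,
\[
2\langle J\mu\,A\mu\rangle\le\langle J\mu^2\rangle+\langle J\,A(\mu^2)\rangle=\langle J\mu^2\rangle+\langle\mu^3\rangle .
\]
Inserting this into Eq.~\eqref{eq:gen3} gives
\[
2\big(\langle J\mu^2\rangle-\langle\mu^3\rangle\big)\le z^{-1}\langle\mu\gamma\rangle+o(p).
\]
Dividing by $p$ and using Eq.~\eqref{eq:moments} proves $w\le r/(2z)$.

For the last assertion, fix a vertex $i$ and write
\begin{equation}\label{eq:mu2}
\E^*\mu_2=\frac1{pz^2}\sum_{j,l\sim i}\Prob(\zeta_{ij}>\tau,\ \zeta_{jl}\le\tau).
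\end{equation}
The terms with $l=j$ sum to $1/z$. Choose a neighbor $i'$ with $\Prob(\zeta_{ii'}>\tau)\ge p$. Since $z\ge3$, there are two further neighbors $j\ne l$.

With probability bounded below in terms of $z$, the first three jumps of the lineages from $i,j,l$ occur before time $1$ and are $i\to i'$, $j\to i$, and $l\to i$, in this order. The lineages from $j$ and $l$ have then merged at $i$, and the lineage from $i$ is at $i'$. They stay apart until time $\tau$ with probability at least $p$. This term adds a positive amount, independent of $s$, to Eq.~\eqref{eq:mu2}. Hence $r/2>1/z$.
\end{proof}

The conditioning in $\E^*$ is invariant under reversal of the edge. Under $\E_x$, the expected fraction of cooperating neighbors is therefore $\E^*[\mu_1+x(1-\mu_1-\mu_2)]$ at the end $C$, and $\E^*[\mu_2+x(1-\mu_1-\mu_2)]$ at the end $D$. Both tend to $r/2+(1-r)x$, so
\begin{equation}\label{eq:first}
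\lim\E_x[\pi_C-\pi_D]=\Phi\big(r/2+(1-r)x,\ n\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:square}}\label{app:square}

We use the following consequence of Proposition~1.3 of Cox, Merle, and Perkins \cite{cmp}; see also Eq.~(4) of Ref.~\cite{ltz}. For three independent rate-one simple random walks on $\mathbb Z^2$, started at fixed distinct points, the probability that no two meet by time $t$ is $O((\ln t)^{-3})$.

Walks that meet on $\mathbb Z^2$ also meet after projection to the torus. Three given nearby vertices of the torus thus belong to three different families with probability $O(\ell^{-3})$. By Appendix~\ref{app:meet}, $p$ is of order $1/\ell$. Hence $\E^*[1-\mu_1-\mu_2]\to0$.

In the limit we therefore have $\mu_1+\mu_2=1$ and $r=1$. By Lemma~\ref{lem:families}, $\mu_1$ has mean $1/2$. Since $p\to0$,
\[
m(x)\to\tfrac12(R_\Delta+P_\Delta)-(R_\Delta-P_\Delta)\left(\tfrac12-x\right).
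\]
The limiting laws of $\sigma_C$ and $\sigma_D$ are those of $R_\Delta\mu_1+S_\Delta(1-\mu_1)$ and $P_\Delta\mu_1+T_\Delta(1-\mu_1)$. Their means are $(R_\Delta+S_\Delta)/2$ and $(T_\Delta+P_\Delta)/2$, which differ by $D(1/2)$. The second expectation in Eq.~\eqref{eq:F} thus converges to
\[
D\left(\tfrac12\right)\Big[-\tfrac12(\alpha_\Delta-\beta_\Delta)+2(R_\Delta-P_\Delta)\left(\tfrac12-x\right)\Big]
+v\big[(R_\Delta-S_\Delta)^2-(T_\Delta-P_\Delta)^2\big].
\]
Together with Eq.~\eqref{eq:first}, this gives Eq.~\eqref{eq:square}.

Restoring feedback means that $\Phi(\tfrac12,0)>0>\Phi(\tfrac12,1)$. Then $F$ has the form \eqref{eq:affine} with
\[
B=-D\left(\tfrac12\right)>0,\qquad \Lambda=-\kappa B\,(R_\Delta-P_\Delta).
\]
Because $0\le v\le1/4$, Eq.~\eqref{eq:restore} holds for all $\kappa$ below a bound that depends only on the payoffs. Proposition~\ref{prop:ode} completes the proof. \qed

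\subsection{Proof of Theorem~\ref{th:donation}}

Equation~\eqref{eq:first} gives the term $-c(n-\bar n)$, and $m(x)=(b-c)x$.

At either end of the edge, let $\Xi$ be $1/z$ times the sum of $\eta_l-x$ over those neighbors $l$ that belong to neither competing family. Given the families, $\Xi$ has mean zero. The joint law of $(\mu_1,\mu_2,\Xi)$ is the same at the two ends. Evaluating these variables at the respective end,
\[
\sigma_C-m(x)=(1-x)(b\mu_1-c)-xb\mu_2+b\,\Xi,\qquad
\sigma_D-m(x)=-x(b\mu_1-c)+(1-x)b\mu_2+b\,\Xi .
\]
The difference of their mean squares is $(1-2x)\,\E^*[(c-b\mu_1)^2-b^2\mu_2^2]$. Thus Eq.~\eqref{eq:chi} holds with
\begin{equation}
\chi=\lim\E^*\big[(c-b\mu_1-b\mu_2)(c-b\mu_1+b\mu_2)\big]=c^2-rbc+wb^2 .
\end{equation}
If $0\le b<c$, both factors are at least $c-b$. This proves (a).

For (b), put $y=c/b$. Lemma~\ref{lem:families} gives
\[
\chi/b^2\le y^2-ry+\frac r{2z}.
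\]
At $y=1/z$ and at $y=r-1/z>1/z$, the right-hand side equals $(2-rz)/(2z^2)<0$. By convexity it is negative between these points, which is the range stated in (b).

On the square lattice $\mu_1+\mu_2=1$ in the limit. Hence $r=1$ and $w=\lim\E^*[\mu_1-\mu_2]=0$, which proves (c).

Finally, the bound on $\kappa|\chi|$ implies Eq.~\eqref{eq:restore}, and Proposition~\ref{prop:ode} applies with $B=c$ and $\Lambda=\kappa\chi$. \qed

\section{Global dynamics and the boundary heteroclinic cycle}

We prove Proposition~\ref{prop:ode}. Write $F=-B(n-n^*)-\Lambda(x-x^*)$, and consider the classical Lotka-Volterra type function
\[
V=-x^*\ln x-(1-x^*)\ln(1-x)-\frac{B}{\varepsilon(1+\theta)}\big[n^*\ln n+(1-n^*)\ln(1-n)\big].
\]
It is strictly convex, has its minimum at $(x^*,n^*)$, and diverges at the boundary. Along solutions,
\begin{equation}
\dot V=(x-x^*)F+B(n-n^*)(x-x^*)=-\Lambda(x-x^*)^2 .
\end{equation}
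The only interior orbit contained in $\{x=x^*\}$ is the fixed point.

If $\Lambda>0$, LaSalle's invariance principle gives convergence to the fixed point. If $\Lambda=0$, a nonconstant solution moves on a closed level curve that contains no fixed point, so it is periodic.

If $\Lambda<0$, then $V$ is nondecreasing. If it stayed bounded along a nonconstant solution, LaSalle's principle would force convergence to the minimum of $V$, which is impossible. Thus $V\to\infty$, and the $\omega$-limit set lies in the boundary.

Suppose in addition that Eq.~\eqref{eq:restore} holds. The four corners are then hyperbolic saddles, and their stable and unstable manifolds within the square are the edges of the cycle
\[
(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).
\]
The $\omega$-limit set is nonempty, closed, and invariant, so it contains a corner. It is not a single corner, because the solution lies on no stable manifold.

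By the Butler-McGehee lemma \cite{fw}, a compact $\omega$-limit set that properly contains a hyperbolic fixed point also contains other points of its stable and unstable manifolds. The set therefore contains the outgoing edge and the next corner. Repeating the argument gives the entire boundary. \qed

\begin{thebibliography}{99}

\bibitem{hardin} G. Hardin, The tragedy of the commons, Science \textbf{162}, 1243 (1968).

\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, An oscillating tragedy of the commons in replicator dynamics with game-environment feedback, Proc. Natl. Acad. Sci. USA \textbf{113}, E7518 (2016).

\bibitem{cgw} Y.-D. Chen, J.-Y. Guan, and Z.-X. Wu, Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons, arXiv:2611.06156.

\bibitem{wang} G. Wang \emph{et al.}, Evolution of social behaviors in noisy environments, arXiv:2510.05521.

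\bibitem{chesson} P. L. Chesson and R. R. Warner, Environmental variability promotes coexistence in lottery competitive systems, Am. Nat. \textbf{117}, 923 (1981).

\bibitem{lin} Y.-H. Lin and J. S. Weitz, Spatial interactions and oscillatory tragedies of the commons, Phys. Rev. Lett. \textbf{122}, 148102 (2019).

\bibitem{betz} K. Betz, F. Fu, and N. Masuda, Evolutionary games on networks with negative edge-based environmental feedback, arXiv:2611.11029.

\bibitem{kim} J. Kim, S.-W. Son, and H. J. Park, Effects of spatial environmental noise on evolution of cooperation, arXiv:2606.18660.

\bibitem{usinowicz} J. Usinowicz, Limited dispersal drives clustering and reduces coexistence by the storage effect, Am. Nat. \textbf{186}, 634 (2015).

\bibitem{kennedy} P. Kennedy, A. D. Higginson, A. N. Radford, and S. Sumner, Altruism in a volatile world, Nature \textbf{555}, 359 (2018).

\bibitem{island} D. Kroumi and S. Lessard, Evolutionary game with stochastic payoffs in a finite island model, arXiv:2311.00269.

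\bibitem{taylor} P. D. Taylor, Altruism in viscous populations: an inclusive fitness model, Evol. Ecol. \textbf{6}, 352 (1992).

\bibitem{on} H. Ohtsuki and M. A. Nowak, The replicator equation on graphs, J. Theor. Biol. \textbf{243}, 86 (2006).

\bibitem{durrett} R. Durrett, Spatial evolutionary games with small selection coefficients, Electron. J. Probab. \textbf{19} (2014), arXiv:1406.5876.

\bibitem{cdp} J. T. Cox, R. Durrett, and E. A. Perkins, Voter model perturbations and reaction diffusion equations, Ast\'erisque \textbf{349} (2013).

\bibitem{cd} J. T. Cox and R. Durrett, Evolutionary games on the torus with weak selection, Stoch. Process. Appl. \textbf{126}, 2388 (2016).

\bibitem{ytchen} Y.-T. Chen, The replicator equation in stochastic spatial evolutionary games, arXiv:2010.06025.

\bibitem{ohtsuki} H. Ohtsuki, C. Hauert, E. Lieberman, and M. A. Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature \textbf{441}, 502 (2006).

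\bibitem{liggett} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, New York, 1985).

\bibitem{cmp} J. T. Cox, M. Merle, and E. A. Perkins, Coexistence in a two-dimensional Lotka-Volterra model, Electron. J. Probab. \textbf{15}, 1190 (2010).

\bibitem{ltz} J. Lukins, R. Tribe, and O. Zaboronski, Multi-point correlations for two dimensional coalescing random walks, arXiv:1707.06250.

\bibitem{fw} H. I. Freedman and P. Waltman, Persistence in models of three interacting predator-prey populations, Math. Biosci. \textbf{68}, 213 (1984).

\end{thebibliography}

\end{document}
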